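# How Much Client Heterogeneity Can a Convex Penalty Tolerate in Clustered Distributed Learning?

Claude

*Autonomous unpublished manuscript*

## Abstract

When data are held by $K$ clients and only summary statistics are shared, clients with equal regression coefficients can be grouped by penalized fusion. Each client is then weighted by its own Hessian, and the penalty is often taken to be concave. In this article, we ask whether some convex penalty could do the same job. Let $\kappa$ bound the ratio between eigenvalues of the clients' Hessians. Let $\kappa^*$ be the critical ratio above which no data-independent convex penalty, however tuned, is consistent for both estimation and clustering. Suppose that there are at least two covariates. For two clusters and even $K\ge4$, we show that $\kappa^*=3+2\sqrt2$. For $M$ clusters of equal size, $\kappa^*-1$ is of order $1/M$. For a fixed number $M\ge3$ of clusters with at least $g$ clients each, $\kappa^*-1$ is of exact order $\{\log(K/g)\}^{-(M-2)}$. Thus any fixed heterogeneity defeats every convex penalty once $K/g$ is large. The usual sum-of-norms penalty tolerates only order $g/K$, which is exponentially less than the best convex penalty. The proofs reduce the problem to the stability of repeated Hessian-weighted averaging.

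## 1 Introduction

Hospitals, bank branches and research consortia often analyze their data jointly without exchanging individual records. In a common protocol, each client reports a local estimate, a gradient and a Hessian, and the server minimizes the resulting quadratic approximation of the loss (Cai et al., 2022). Chen et al. (2022) extended this protocol to clients that form unknown clusters. Their integrative clustered regression (ICR) adds a concave fusion penalty in the manner of Ma and Huang (2017). Their theory gives an oracle local minimizer when the Hessians differ arbitrarily across clients within fixed eigenvalue bounds.

A convex penalty would remove the issue of local minimizers, and many have been proposed. The best known is the sum of norms of pairwise differences (Hocking et al., 2011). Its recovery properties were established for identity Hessians by Panahi et al. (2017) and Sun et al. (2021), and sufficient conditions for general client losses were given by Armacki et al. (2022). More recently, Li and Li (2026) proved that coordinatewise pairwise fusion pools one dominant group of tasks under task-specific covariances. She et al. (2026) developed pattern recovery for a range penalty.

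The available negative results are of two kinds. The first concerns a given penalty. Examples are the irrepresentable conditions of Zhao and Yu (2006), Vaiter et al. (2018) and Hejný et al. (2024), and the limitation of the sum of norms found by Dunlap and Mourrat (2021). These leave open whether another penalty would succeed. The second kind covers convex penalties as a class, as in Celentano and Montanari (2022), but concerns estimation error in high dimensions. To our knowledge, it has not been asked how different the clients' Hessians may be before every convex penalty fails to cluster them.

We answer this question, going beyond the above work in three respects. First, our impossibility results hold for all sequences of data-independent convex penalties, with no assumption of symmetry, separability or homogeneity. Second, they are matched by positive results, exactly for two clusters and in order for more clusters. Third, the positive results show that the sum of norms is order-optimal for balanced clusters and far from optimal for unbalanced ones.

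Several ideas come from elsewhere. Chamberlain and Leamer (1976) studied the range of matrix-weighted averages. Total path length was used to study products of matrices by Vladimirov et al. (2000). The constant $3+2\sqrt2$ also governs the positivity of symmetrized matrix products (Strang, 1962). The exponent $M-2$ parallels the coin problem for branching programs of width $M$ (Brody and Verbin, 2010; Steinberger, 2013). Our proofs are self-contained and do not invoke these results.

Section 2 sets up the problem and constructs a penalty. Section 3 states the theorems, Section 4 illustrates them, and Section 5 lists what remains open. All proofs are in the Appendix.

## 2 Methods

### 2.1 Convex Fusion with Summary Statistics

Each of $K$ clients has $n$ observations on $q$ covariates. The true coefficients form a $q\times K$ matrix $\theta^*$ with columns $\theta^{*(k)}$. The *cluster partition* of such a matrix groups the clients whose columns are equal.

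Client $k$ reports its Hessian $\widetilde V^{(k)}$ at its local estimate, together with that estimate and the gradient. Let $z^{(k)}$ be the result of one Newton step from the local estimate. For positive definite matrices $V=(V^{(1)},\dots,V^{(K)})$, write
$$\langle x,y\rangle_V=\sum_{k=1}^K x^{(k)\top}V^{(k)}y^{(k)},\qquad \|x\|_V^2=\langle x,x\rangle_V .$$
Up to constants, the lack-of-fit term of ICR is $\|\theta-z\|_{\widetilde V}^2$. We study
$$\widehat\theta=\arg\min_{\theta\in\mathbb R^{q\times K}}\Big\{\tfrac12\|\theta-z\|_{\widetilde V}^2+\lambda_nP_n(\theta)\Big\},\tag{1}$$
where $P_n$ is convex. The standard choice is
$$P_{\rm SN}(\theta)=\sum_{k<l}\|\theta^{(k)}-\theta^{(l)}\|_2 .$$

### 2.2 Repeated Pooling and the Length Penalty

Fix integers $M\ge2$ and $g\ge1$ with $K\ge2g$. Let $\mathfrak G_M$ be the set of partitions of $\{1,\dots,K\}$ into at most $M$ blocks, each of size at least $g$. Let $\mathcal V_\kappa$ be the set of $V$ with $I\preceq V^{(k)}\preceq\kappa I$ for all $k$.

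For $\mathcal G\in\mathfrak G_M$ and $V\in\mathcal V_\kappa$, the *pooling map* $\Pi_{\mathcal G}^V$ of level $\kappa$ replaces every column in a block $G\in\mathcal G$ by
$$\Big(\sum_{k\in G}V^{(k)}\Big)^{-1}\sum_{k\in G}V^{(k)}\theta^{(k)} .$$
It is the $\langle\cdot,\cdot\rangle_V$-orthogonal projection onto the space $\mathcal M_{\mathcal G}$ of matrices that are constant on blocks. Applied to $z$ with the true partition and the reported Hessians, it gives the oracle estimator.

A *pooling sequence* is a finite sequence $\theta_0,\dots,\theta_T$ with $\theta_t=\Pi_t\theta_{t-1}$, where each $\Pi_t$ is a pooling map of level $\kappa$. Both the partition and the weights may change at every step. Define the *length penalty*
$$P_\kappa(\theta)=\sup\Big\{\sum_{t=1}^T\|\theta_t-\theta_{t-1}\|_F:\ (\theta_t)\text{ is a pooling sequence with }\theta_0=\theta\Big\}.\tag{2}$$

This construction reflects the following consideration. A consistent convex penalty cannot increase under pooling. However, a matrix-weighted average can leave the convex hull of the points being averaged. If repeated pooling can spread the clients arbitrarily far apart, no useful convex penalty exists. If instead all pooling sequences from each starting point have bounded length, then (2) is such a penalty.

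## 3 Theoretical Properties

### 3.1 Notations and Definitions

Throughout,
$$s=\frac{\kappa-1}{\kappa+1},\qquad L=\log(K/g).$$
The *diameter* of $\theta$ is $\max_{k,l}\|\theta^{(k)}-\theta^{(l)}\|_2$. A pair $(\theta^*,V)$ is a *configuration*. We impose the following conditions.

**(C1)** $K$ and $q$ are fixed and $n\to\infty$. Under each configuration, $\widetilde V\to V$ in probability, and $\sqrt n(z-\theta^*)$ converges in distribution to a centered normal law with nonsingular covariance.

**(C2)** The cluster partition of $\theta^*$ belongs to $\mathfrak G_M$.

**(C3)** $V\in\mathcal V_\kappa$.

**(C4)** Each $P_n$ is a finite convex function. It may depend on $(n,K,q,M,g,\kappa)$, but not on the data or the configuration. The tuning parameter $\lambda_n\ge0$ may depend on both.

Condition (C1) holds for least squares when the covariates of client $k$ are i.i.d. with second-moment matrix $V^{(k)}$ and the errors are i.i.d., independent of the covariates, and centered with finite positive variance. Condition (C3) corresponds to the eigenvalue condition of Chen et al. (2022). By a change of coordinates, it may be replaced by $V_0\preceq V^{(k)}\preceq\kappa V_0$ for any known positive definite $V_0$. Thus $\kappa$ measures differences among clients, rather than collinearity that they share. Condition (C4) covers fusion over any fixed weighted graph, group Lasso and range penalties, and their sums with nonrandom coefficients.

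A penalty sequence is *consistent at level $\kappa$* if some tuning achieves the following under every configuration satisfying (C2) and (C3): $\widehat\theta\to\theta^*$ in probability, and $\widehat\theta$ has the cluster partition of $\theta^*$ with probability tending to one. Let
$$\kappa^*=\sup\{\kappa\ge1:\ \text{some penalty sequence is consistent at level }\kappa\}.$$
Let $\kappa_{\rm SN}$ be the same supremum when $P_n=P_{\rm SN}$.

### 3.2 Asymptotic Properties

**Theorem 1.** *Let $\kappa>1$.*

*(a) If $P_\kappa$ is finite everywhere, then it is consistent at every level below $\kappa$, with $\lambda_n=n^{-1/4}$. Hence $\kappa^*\ge\kappa$.*

*(b) If pooling sequences of level $\kappa$ from some fixed $\theta_0$ reach arbitrarily large diameters, then no penalty sequence is consistent at level $\kappa$. Hence $\kappa^*\le\kappa$.*

Theorem 1 replaces a search over all convex functions by a question about products of projections. Before using it, we record the benchmark set by the sum of norms.

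**Theorem 2.** *For all $q$ and $M$, $\kappa_{\rm SN}\ge K/(K-g)$. If $g\ge2$, then also $\kappa_{\rm SN}\le(K-1)/(K-g-1)$.*

**Theorem 3.** *Let $q\ge2$.*

*(a) If $M=2$ and $K\ge4$ is even, then $\kappa^*=3+2\sqrt2$ for every $g\le K/2$.*

*(b) If $K=Mg$ and $g\ge2$, then*
$$\frac{M}{M-1}\ \le\ \kappa^*\ \le\ \frac{1+\sin\{\pi/(2M)\}}{1-\sin\{\pi/(2M)\}} .$$

In (b), $\kappa^*-1$ lies between $1/M$ and $\{\pi+o(1)\}/M$. For balanced clusters, therefore, no convex penalty improves on the sum of norms by more than a constant factor. Our main result shows that unbalanced clusters behave differently.

**Theorem 4.** *There is an absolute constant $C$ such that, for all $q\ge2$ and $M\ge3$,*
$$\kappa^*-1\ \ge\ (CL)^{-(M-2)} .$$
*For fixed $M\ge3$, as $K/g\to\infty$ and uniformly in $q\ge2$,*
$$\kappa^*-1\ \le\ \Big\{\frac\pi2+o(1)\Big\}\frac{(M-2)!}{L^{M-2}} .$$

With two clusters, the threshold does not deteriorate as $K$ grows. With three or more, it tends to one, and each further cluster costs one factor of $L$. The best convex penalty still tolerates heterogeneity that is polynomially small in $L$, whereas the sum of norms requires $\kappa-1=O(e^{-L})$.

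**Remark 1.** The assumption $q\ge2$ is necessary. For $q=1$ we have $\kappa^*=\infty$, as shown at the end of the Appendix. This agrees with the bounded path length of scalar averaging systems (Chazelle, 2011).

**Remark 2.** The upper bounds on $\kappa^*$ persist for least squares with any number of additional inactive covariates, if selection consistency is also required. On the event of correct selection, the active rows minimize a criterion of the form (1), with the restriction of the penalty to those rows. The configurations in the proof of Theorem 1(b) can be taken to have no zero rows.

## 4 Numerical Examples

The following examples are exact calculations.

**Example 1.** Let $K=4$ and $q=M=g=2$. The matrices
$$V_\pm=\begin{pmatrix}9&\pm4\\ \pm4&3\end{pmatrix}$$
have eigenvalues $1$ and $11$. Put clients 1 and 2 at $(1,0)$, and clients 3 and 4 at $(-1,0)$. Pooling clients 1 and 3 with weights $V_+$ and $V_-$ gives $(0,4/3)$. Pooling clients 2 and 4 with the weights exchanged gives $(0,-4/3)$. The picture has rotated and grown by a factor $4/3$, and the step can be repeated. By Theorem 1(b), no convex penalty is consistent at level 11, even for four clients.

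**Example 2.** Table 1 evaluates Theorems 2 and 3 for equal clusters. The cases $M=2$ and $M=4$ are the cluster structures simulated by Chen et al. (2022).

*Table 1: Tolerable eigenvalue ratios when $K=Mg$ and $g\ge2$.*

| $M$ | 2 | 3 | 4 | 8 |
|---|---|---|---|---|
| Sum of norms (limit as $g\to\infty$) | 2 | 1.5 | 1.33 | 1.14 |
| Upper bound for every convex penalty | 5.83 (sharp) | 3 | 2.24 | 1.48 |

## 5 Conclusion

We have determined how much variation among client Hessians is compatible with clustering by a convex penalty. Beyond the thresholds above, a consistent estimator of the form (1) needs a penalty that is nonconvex, as in ICR, or whose shape depends on the data, as with adaptive weights. Larger local samples and better tuning do not help.

Three questions remain open. The two bounds in Theorem 4 agree in order, but we have not proved that the constant $\pi(M-2)!/2$ is sharp. We do not know whether the length penalty, or another penalty with the same tolerance, can be computed in polynomial time. Finally, our thresholds are defined by letting $n\to\infty$ with $K$ fixed, and the local sample size needed just below them has not been studied.

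## Appendix

We give six lemmas and then prove Theorems 1–4. Unmarked norms are Euclidean.

**Lemma 1.** *A vector $y$ is the pooled value of $(x^{(k)})_{k\in G}$ for some weights of level $\kappa$ if and only if*
$$\Big\|\sum_{k\in G}(x^{(k)}-y)\Big\|\le s\sum_{k\in G}\|x^{(k)}-y\| .$$

**Proof.** The pooled value solves $\sum_GV^{(k)}(x^{(k)}-y)=0$. The admissible weights are $\frac{\kappa+1}2(I+sS)$, with $S$ symmetric and of operator norm at most one. For fixed $d$, the vectors $Sd$ fill the ball of radius $\|d\|$, as is seen by taking multiples of reflections. A sum of centered balls is the ball whose radius is the sum of their radii. ∎

**Lemma 2.** *Let $P$ be convex and Lipschitz. Suppose that, for some $c>0$,*
$$P(x)\ge P(\Pi x)+c\|x-\Pi x\|_F\tag{A.1}$$
*for all $x$ and all pooling maps $\Pi$ of level $\kappa$. Then $P$, with $\lambda_n=n^{-1/4}$, is consistent at every level below $\kappa$.*

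**Proof.** Let $\mathcal G$ be the true partition and $\Pi=\Pi_{\mathcal G}^{\widetilde V}$. With probability tending to one, a scalar multiple of $\widetilde V$ lies in $\mathcal V_\kappa$, so $\Pi$ has level $\kappa$. Let $Q$ be the objective in (1). For any $\theta$, the residual $r=\theta-\Pi\theta$ is $\widetilde V$-orthogonal to $\mathcal M_{\mathcal G}$. Hence, uniformly in $\theta$,
$$Q(\theta)-Q(\Pi\theta)\ge-\langle r,z-\theta^*\rangle_{\widetilde V}+c\lambda_n\|r\|_F\ge\{c\lambda_n-O_p(n^{-1/2})\}\|r\|_F .$$
Thus $\widehat\theta\in\mathcal M_{\mathcal G}$ with probability tending to one. The inequality $Q(\widehat\theta)\le Q(z)$ gives $\|\widehat\theta-z\|_F=O_p(\lambda_n)$. So $\widehat\theta$ is consistent, and distinct clusters stay distinct. ∎

The next lemma adapts the usual necessity argument for irrepresentable conditions to arbitrary sequences of penalties.

**Lemma 3.** *Let $\Pi=\Pi_{\mathcal G}^V$ have level $\kappa$, and let $\theta^*=\Pi x$ have cluster partition $\mathcal G$. Suppose that $x$ and $\theta^*$ have neighborhoods $O$ and $O^*$ such that, for infinitely many $n$, $P_n(x')<P_n(\theta')$ for all $x'\in O$ and $\theta'\in O^*$. Then $(P_n)$ is not consistent at level $\kappa$.*

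**Proof.** Suppose otherwise. Work under the configuration $(\theta^*,V)$ and along those $n$. Put $d_n=x-\Pi_{\mathcal G}^{\widetilde V}x$, which tends in probability to $x-\theta^*\ne0$. With probability tending to one, $\widehat\theta\in\mathcal M_{\mathcal G}\cap O^*$ and $\widehat\theta+d_n\in O$. On this event, orthogonality and the subgradient condition for (1) give
$$\langle z-\theta^*,d_n\rangle_{\widetilde V}=\langle z-\widehat\theta,d_n\rangle_{\widetilde V}\le\lambda_n\{P_n(\widehat\theta+d_n)-P_n(\widehat\theta)\}\le0 .$$
By (C1), the left side is nonpositive with probability tending to $1/2$. This is a contradiction. ∎

Lemmas 4–6 concern ordinary averaging of scalars. In them and in the proof of Theorem 4, $C$ and $c$ denote positive absolute constants that may change from line to line.

Given partitions $\mathcal G_1,\dots,\mathcal G_T$, let $A_t$ denote averaging over the blocks of $\mathcal G_t$. Call $x_0,\dots,x_T\in\mathbb R^K$ *adapted* if $x_t$ is constant on the blocks of $\mathcal G_t$ for $t\ge1$. Write
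$$\Delta x_t=x_t-x_{t-1},\qquad e_t=x_t-A_tx_{t-1},$$
and call $e_t$ the *drift*. Sums over $t$ start at $t=1$. For $j\ge1$, let $W_j\in[1,\infty]$ be the smallest constant such that
$$\sum_t\|\Delta x_t\|_1\le W_j\Big(\|x_0\|_1+\sum_t\|e_t\|_1\Big)\tag{A.2}$$
for all $T$, all partitions in $\mathfrak G_j$ and all adapted sequences. For $R>0$, put $I_R=(R/2,8R)$, $J_R=[R,4R]$ and
$$b_R(u,v)=\frac1R\int_v^u(u-w)\,1\{w\in I_R\}\,dw\ \ge0 .$$

**Lemma 4.** *Let $(x_t)$ be adapted to partitions in $\mathfrak G_M$. Suppose that, for each $t\ge1$, some coordinate of $x_t$ lies outside $I_R$. Then*
$$\sum_{t,k}|\Delta x_{t,k}|\,1\{x_{t-1,k},x_{t,k}\in J_R\}\le CW_{M-1}\Big(R\,\#\{k:x_{0,k}\in I_R\}+\sum_t\delta_t\Big),$$
*where $\delta_t=\sum_k\big[\,|e_{t,k}|\,1\{x_{t,k}\in I_R\}+b_R(x_{t-1,k},x_{t,k})\big]$.*

**Proof.** By scaling, take $R=1$. Fix a smooth $\chi:\mathbb R\to[0,1]$ that equals one on $J_1$ and zero outside $I_1$. Choose $Z_t\in[1/2,8]$ so that the vector
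$$F_t=(x_t-Z_t)\chi(x_t),$$
defined coordinatewise, has sum zero. Put $F_t'=(x_t-Z_{t-1})\chi(x_t)$.

Apply Taylor's formula with integral remainder to $u\mapsto(u-Z_{t-1})\chi(u)$, expanding at $x_{t,k}$ and evaluating at $x_{t-1,k}$. Average over the blocks of $\mathcal G_t$. Since $x_t$ is constant on blocks, this gives
$$\|F_t'-A_tF_{t-1}\|_1\le C\delta_t .$$
The vector $F_t'-F_t=(Z_t-Z_{t-1})\chi(x_t)$ has one sign, and it has the same sum as $F_t'-A_tF_{t-1}$. Therefore
$$\|F_t'-F_t\|_1\le C\delta_t,\qquad \|F_t-A_tF_{t-1}\|_1\le C\delta_t .\tag{A.3}$$

Now consider the positive part $F_t^+$, and let $r_t=F_t^+-A_tF_{t-1}^+$. Jensen's inequality gives $r_t\le|F_t-A_tF_{t-1}|$ coordinatewise. Hence
$$\|r_t\|_1=2\|r_t^+\|_1-\sum_kr_{t,k}\le C\delta_t+\|F_{t-1}^+\|_1-\|F_t^+\|_1 ,$$
and so $\sum_t\|r_t\|_1\le\|F_0\|_1+C\sum_t\delta_t$.

By hypothesis, $F_t$ vanishes on some block. If $F_t\ne0$, it is also negative on some block. So $F_t^+$ is positive on at most $M-2$ blocks. Merging all the other blocks gives a partition in $\mathfrak G_{M-1}$ on whose blocks $F_t^+$ is constant. The drift of $F^+$ for this coarser partition is the block average of $r_t$, whose $\ell_1$ norm is at most $\|r_t\|_1$.

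Apply (A.2) with $j=M-1$, and argue in the same way for the negative part. We obtain
$$\sum_t\|\Delta F_t\|_1\le CW_{M-1}\Big(\|F_0\|_1+\sum_t\delta_t\Big).$$
Here $\|F_0\|_1\le8\,\#\{k:x_{0,k}\in I_1\}$. If $x_{t-1,k},x_{t,k}\in J_1$, then $\Delta x_{t,k}=F_{t,k}'-F_{t-1,k}$. The result now follows from (A.3). ∎

Below, $R$ ranges over the integer powers of 2. We use two facts. Each real number lies in at most four of the intervals $I_R$. Two positive numbers whose ratio is in $[1/2,2]$ lie in a common $J_R$.

**Lemma 5.** *For all $j\ge1$, $W_j\le3(CL)^{j-1}$.*

**Proof.** Let $W_j^0$ be the best constant in (A.2) for sequences with zero drift. Any adapted sequence satisfies $x_t=\sum_{u\le t}A_t\cdots A_{u+1}e_u$, where $e_0=x_0$. Hence $W_j\le1+W_j^0$. Clearly $W_1^0\le2$. Since $L\ge\log2$, it suffices to prove that $W_M^0\le CLW_{M-1}$ for $M\ge2$.

Let $x_t=A_tx_{t-1}$. By linearity we may assume $x_0\ge0$. The first step contributes at most $2\|x_0\|_1$, so we may also assume that $x_0$ is constant on blocks of size at least $g$. Subtract the minimum and rescale, so that $\min_kx_{0,k}=0$ and $\|x_0\|_1=1$. Then $x_{0,k}\le1/g$ for all $k$.

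Let $\tau$ be the first time at which $\min_kx_{\tau,k}\ge1/(16K)$, with $\tau=T+1$ if there is none. For $t<\tau$, the largest coordinate is more than 16 times the smallest. Lemma 4 therefore applies for every $R$ up to time $\tau-1$.

Put $h(u,v)=u\log(u/v)-u+v=\int_v^u(u-w)w^{-1}dw$. Then $\sum_Rb_R\le Ch$. Also $|u-v|\le Ch(u,v)$ when $u/v\notin[1/2,2]$. A coordinate with $x_{t,k}=0$ has $x_{t-1,k}=0$ and can be ignored. Since $x_t$ is constant on blocks,
$$\sum_{t,k}h(x_{t-1,k},x_{t,k})=\sum_kx_{0,k}\log x_{0,k}-\sum_kx_{T,k}\log x_{T,k}\le-\log g+\log K=L .$$
Finally, $\sum_RR\,\#\{k:x_{0,k}\in I_R\}\le C$. Summing Lemma 4 over $R$, and adding the increments whose ratio is outside $[1/2,2]$, gives
$$\sum_{t<\tau}\|\Delta x_t\|_1\le CLW_{M-1}.$$
Step $\tau$ contributes at most 2. Subtracting the minimum from $x_\tau$ leaves a nonnegative vector of norm at most $15/16$. Restart from this vector and sum the geometric series. ∎

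A direct use of (A.2) with $j=M$ would lose a factor $L$ in Theorem 4. The following weighted version avoids this loss.

**Lemma 6.** *Let $(x_t)$ be adapted to partitions in $\mathfrak G_M$, with $\sum_kx_{t,k}=0$ for all $t$. Put $\sigma_t=\|x_t\|/\sqrt K$ and $w_{t,k}=|x_{t,k}|+\sigma_t$. Then*
$$\sum_{t,k}w_{t,k}|\Delta x_{t,k}|\le CW_{M-1}\Gamma,\qquad\text{where}\quad\Gamma=\|x_0\|^2+\sum_{t,k}w_{t,k}|e_{t,k}| .$$

**Proof.** We have $\|x_{t-1}\|^2-\|x_t\|^2=\|\Delta x_t\|^2-2\langle x_t,e_t\rangle$. Consequently,
$$\sum_t\|\Delta x_t\|^2\le2\Gamma,\qquad \sum_{t,k}w_{t,k}|\Delta\sigma_t|\le2\sum_tK\sigma_t|\Delta\sigma_t|\le2\sum_t\big|\|x_t\|^2-\|x_{t-1}\|^2\big|\le8\Gamma .\tag{A.4}$$

Let $y_t=x_t+a\sigma_t$, where $a\in\{0,1/16\}$. The mean of $y_t$ is nonnegative, so $-y_t$ has a coordinate outside every $I_R$. The same is true of $y_t$ when $a=0$. If $a=1/16$ and all coordinates of $y_t$ were in one $I_R$, they would be positive and less than 16 times their mean $\sigma_t/16$. This would give $|x_{t,k}|<\sigma_t$ for all $k$, which is impossible.

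Thus Lemma 4 applies to both $y$ and $-y$. Multiply it by $R$ and sum over $R$ and the two signs, using $\sum_RR\,b_R(u,v)\le2(u-v)^2$. Increments not counted on the left satisfy $|y_{t,k}|\le2|\Delta y_{t,k}|$. Therefore
$$\sum_{t,k}|y_{t,k}||\Delta y_{t,k}|\le CW_{M-1}\Big(\|y_0\|^2+\sum_{t,k}|y_{t,k}|\,|e_{t,k}+a\Delta\sigma_t|+\sum_t\|\Delta y_t\|^2\Big).$$
Since $|y_{t,k}|\le w_{t,k}$ and $\|\Delta y_t\|\le2\|\Delta x_t\|$, (A.4) bounds the right side by $CW_{M-1}\Gamma$. By (A.4) again, the same bound holds with $\Delta x$ in place of $\Delta y$ on the left. To conclude, note that $w_{t,k}\le17|x_{t,k}|+16|x_{t,k}+\sigma_t/16|$. ∎

### Proof of Theorem 1

(a) For a fixed list of pooling maps, the length is a seminorm of $\theta_0$. So $P_\kappa$, being finite, is a seminorm and is Lipschitz. Placing $\Pi$ at the start of a list shows that (A.1) holds with $c=1$. Apply Lemma 2.

(b) The proof has two steps.

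*Step 1.* Let $\mathbb B$ be the Frobenius unit ball. Let $D$ be the closed convex hull of all terms of pooling sequences that start in $\mathbb B$. We show that $D=\mathbb R^{q\times K}$.

The set $D$ is mapped into itself by pooling maps, by permutations of the clients, and by orthogonal maps of $\mathbb R^q$, including $-I$. Being closed, convex and symmetric, $D$ is the sum of its largest linear subspace $U$ and a bounded set. The subspace $U$ has the same invariances.

The diameter is unbounded on $D$, so some $x\in U$ has $x^{(k)}\ne x^{(l)}$. Subtract from $x$ the matrix with these two columns exchanged. The result has columns $v$ and $-v$ in positions $k$ and $l$, with $v\ne0$, and zeros elsewhere. By invariance, $U$ contains every matrix whose columns sum to zero.

Now pool all clients into one block, with weight $\kappa I$ for client $k$ and $I$ for the rest. This sends the above matrix to a nonzero matrix with equal columns. Hence $U$ also contains all matrices with equal columns, and $U=\mathbb R^{q\times K}$.

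*Step 2.* Suppose that $(P_n)$ is consistent at level $\kappa$. Put $c_n=\max_{\mathbb B}P_n$, and let $\gamma_n$ be the gauge of the closed convex set $\{P_n\le c_n\}\supseteq\mathbb B$. Each $\gamma_n$ is nonnegative, sublinear and 1-Lipschitz, and $\gamma_n(x)\le1$ exactly when $P_n(x)\le c_n$. Pass to a subsequence along which $\gamma_n\to\gamma$ locally uniformly.

We claim that $\gamma(\Pi x)\le\gamma(x)$ for every $x$ and every pooling map $\Pi=\Pi_{\mathcal G}^V$. If not, add to $x$ a small generic element of $\mathcal M_{\mathcal G}$ and rescale. We may then assume that $\gamma(x)<1<\gamma(\Pi x)$ and that $\Pi x$ has cluster partition $\mathcal G$. For large $n$ in the subsequence, $P_n\le c_n$ on a fixed neighborhood of $x$, and $P_n>c_n$ on a fixed neighborhood of $\Pi x$. This contradicts Lemma 3.

It follows that $\gamma\le1$ on $D=\mathbb R^{q\times K}$, so $\gamma\equiv0$. For large $n$ in the subsequence, $P_n\le c_n$ on $2\mathbb B$. Thus $P_n$ attains its maximum over $2\mathbb B$ at an interior point, and it is constant on $2\mathbb B$.

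Take a configuration with a single cluster and $\theta^*\in\mathbb B$. With probability tending to one, $\widehat\theta$ is interior to $2\mathbb B$, and then $\widehat\theta=z$. By (C1), the columns of $z$ are distinct with probability tending to one. This contradicts clustering consistency. ∎

### Proof of Theorem 2

Let $\Pi$ be a pooling map and $d=x-\Pi x$. For each block $G$, put $D_G=\sum_G\|d^{(k)}\|$ and $S_G=\|\sum_Gd^{(k)}\|$. Lemma 1 gives $S_G\le sD_G$. Within a block,
$$\sum_{k<l\in G}\|x^{(k)}-x^{(l)}\|\ge\frac12\sum_{k\in G}\Big\||G|d^{(k)}-\sum_{l\in G}d^{(l)}\Big\|\ge\frac{|G|}2(D_G-S_G).$$
For two blocks with pooled values $y$ and $y'$,
$$\sum_{k\in G,\,l\in G'}\|x^{(k)}-x^{(l)}\|\ge|G||G'|\,\|y-y'\|-|G'|S_G-|G|S_{G'} .$$
Adding these inequalities gives
$$P_{\rm SN}(x)-P_{\rm SN}(\Pi x)\ge\sum_GD_G\Big\{\frac{|G|(1-s)}2-(K-|G|)s\Big\}.$$
Since $2s/(1-s)=\kappa-1$, every bracket is positive when $\kappa<K/(K-g)$. Lemma 2 gives the lower bound.

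For the upper bound, take the blocks $G=\{1,\dots,g\}$ and $G^c$, and a unit vector $v$. Let $V^{(1)}=\kappa I$, and let all other weights be $I$. Put $x^{(1)}=(g-1)v$, put $x^{(k)}=-\kappa v$ on the rest of $G$, and put $x^{(k)}=-2\kappa v$ on $G^c$. The pooled value on $G$ is zero, and
$$P_{\rm SN}(\Pi x)-P_{\rm SN}(x)=(g-1)\{\kappa(K-g-1)-(K-1)\}.$$
This is positive when $g\ge2$ and $\kappa>(K-1)/(K-g-1)$. Lemma 3 then applies by continuity. ∎

### Proof of Theorem 3

(b) The lower bound follows from Theorem 2. For the upper bound, let $s=\sin\phi$ with $\pi/(2M)<\phi<\pi/2$. Identify a plane in $\mathbb R^q$ with $\mathbb C$, and let $\omega=e^{2\pi\mathrm i/M}$. Place $g$ clients at each of $1,\omega,\dots,\omega^{M-1}$.

Choose $y$ on the same side of the chord $[1,\omega]$ as the counterclockwise arc from $1$ to $\omega$, such that $|\omega-y|=(g-1)|1-y|$ and the chord subtends the angle $\pi-2\phi$ at $y$. The vectors $(g-1)(1-y)$ and $\omega-y$ have equal lengths, and their sum has length $2s|\omega-y|$. By Lemma 1, $y$ is a pooled value of $g-1$ clients at $1$ and one client at $\omega$.

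The chord subtends the angle $\pi-\pi/M>\pi-2\phi$ at points of the arc, so $|y|>1$. Performing this pooling on all $M$ sides at once gives $M$ blocks of size $g$, at the points $y\omega^m$. Iteration makes the diameter unbounded, and Theorem 1(b) applies.

(a) The construction above, with two blocks of size $K/2\ge g$, gives $\kappa^*\le3+2\sqrt2$.

Now let $\kappa<3+2\sqrt2$, that is, $s<1/\sqrt2$. After its first step, a pooling sequence has at most two distinct columns $a$ and $b$. A further step changes nothing unless some block contains $i\ge1$ copies of $a$ and $j\ge1$ copies of $b\ne a$. Let $y$ be the pooled value of such a block. If $\langle a-y,b-y\rangle\ge0$, then
$$\|i(a-y)+j(b-y)\|\ge\frac{i\|a-y\|+j\|b-y\|}{\sqrt2},$$
contrary to Lemma 1. So $y$ lies in the open ball with diameter $[a,b]$. The value of any other block lies in the closed ball. Hence the diameter strictly decreases.

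Normalize to $a=0$ and $\|b\|=1$. There are finitely many partitions and $\mathcal V_\kappa$ is compact, so the diameter decreases by a uniform factor below one at each such step. The length of the step is at most $\sqrt K\|a-b\|$. Thus $P_\kappa$ is finite, and Theorem 1(a) applies. ∎

### Proof of Theorem 4

*Step 1: the lower bound.* Let $(\theta_t)$ be a pooling sequence, and let $A_t$ be ordinary averaging over its $t$th partition. Write $\bar\theta_t$ for the mean column, and put
$$u_t^{(k)}=\theta_t^{(k)}-\bar\theta_t,\qquad r_t=\|u_t\|_F/\sqrt K,\qquad \mathsf w_{t,k}=\|u_t^{(k)}\|+r_t .$$
Define
$$\Lambda=\sum_{t,k}\mathsf w_{t,k}\|\Delta\theta_t^{(k)}\| .$$

Let $e_t=\theta_t-A_t\theta_{t-1}$. Its mean column is $\bar e_t=\Delta\bar\theta_t$. On each block $G$, Lemma 1 gives $\sum_G\|e_t^{(k)}\|\le s\sum_G\|\Delta\theta_t^{(k)}\|$. The weights $\mathsf w_{t,k}$ are constant on blocks, are at least $r_t$, and sum over $k$ to at most $2Kr_t$. Therefore
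$$\sum_{t,k}\mathsf w_{t,k}\|e_t^{(k)}\|\le s\Lambda,\qquad\sum_{t,k}\mathsf w_{t,k}\|\bar e_t\|\le2s\Lambda .\tag{A.5}$$

Let $\xi$ be a standard normal vector in $\mathbb R^q$. Apply Lemma 6 to $x_{t,k}=\langle\xi,u_t^{(k)}\rangle$, whose drift is $\langle\xi,e_t^{(k)}-\bar e_t\rangle$. For every fixed $v\in\mathbb R^q$, the weights of that lemma satisfy
$$c\,\mathsf w_{t,k}\|v\|\le\mathbb E\{w_{t,k}|\langle\xi,v\rangle|\}\le\mathsf w_{t,k}\|v\| .$$
The upper bound is the Cauchy–Schwarz inequality. For the lower bound, $\mathbb E|\langle\xi,u\rangle\langle\xi,v\rangle|\ge c\|u\|\|v\|$, because for unit vectors the left side is a positive continuous function of their angle. Jensen's inequality for the Euclidean norm on $\mathbb R^K$ then gives $\mathbb E\{\sigma_t|\langle\xi,v\rangle|\}\ge c\,r_t\|v\|$.

Take expectations in Lemma 6, and use (A.5) and $\Delta\theta_t^{(k)}=\Delta u_t^{(k)}+\bar e_t$. This gives
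$$\Lambda\le2s\Lambda+CW_{M-1}(Kr_0^2+3s\Lambda).$$
If $s\le c/W_{M-1}$ with $c$ small enough, then $\Lambda\le CW_{M-1}Kr_0^2$.

If $r_0=0$, the sequence is constant. Otherwise, let $\tau$ be the first time with $r_\tau\le r_0/2$. For $t<\tau$ we have $\mathsf w_{t,k}\ge r_0/2$, so the length accumulated before $\tau$ is at most $CW_{M-1}Kr_0$. In particular, $r_{\tau-1}\le CW_{M-1}Kr_0$. Step $\tau$ has length at most $\sqrt{\kappa K}\,r_{\tau-1}$, because a pooling map is a $V$-orthogonal projection that fixes matrices with equal columns.

Restarting at $\tau$ and summing a geometric series shows that $P_\kappa$ is finite. Since $\kappa-1\ge2s$, Theorem 1(a) and Lemma 5 give
$$\kappa^*-1\ge c/W_{M-1}\ge(CL)^{-(M-2)} .$$

*Step 2: transferring clients with a rotation.* Work again in a plane identified with $\mathbb C$, and call a set of $g$ clients a *unit*. For $m\ge1$, define
$$\rho_0(m)=\exp\Big(\frac{2\mathrm ism}{m+1}\Big),\qquad\rho_{j+1}(m)=\prod_{l=1}^m\Big\{1-\frac{\rho_j(l)-1}{l}\Big\}.$$

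*Claim $(j)$, for $0\le j\le M-2$.* Suppose that the current matrix is constant on the blocks of a partition in $\mathfrak G_{M-j}$. Let a block $G$ consist of $m$ units and have value $a$. Let another block $G'$ have value $b$, with $|G'|=g$ or $|G'|\ge2g$. Let $U\subseteq G'$ be a unit. Then some pooling sequence gives all of $G\cup U$ the value
$$a+\frac{\rho_j(m)}{m+1}(b-a)$$
and leaves the other clients unchanged.

For $j=0$, move $U$ from $G'$ to $G$ and pool once. With $\rho=\rho_0(m)$, the condition in Lemma 1 follows from
$$|1-\rho|\le\frac{2sm}{m+1}\le s\Big\{\frac{m|\rho|}{m+1}+\Big|1-\frac{\rho}{m+1}\Big|\Big\}.$$

To deduce Claim $(j+1)$, make $U$ a block of its own, so that there are at most $M-j$ blocks. Let this new block receive the $m$ units of $G$ one at a time, using Claim $(j)$. When it holds $l$ units and receives another, its displacement from $a$ is multiplied by
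$$1-\frac{\rho_j(l)}{l+1}=\frac{l}{l+1}\Big\{1-\frac{\rho_j(l)-1}{l}\Big\}.\tag{A.6}$$
The initial displacement is $b-a$. The product of (A.6) over $l\le m$ is $\rho_{j+1}(m)/(m+1)$, which proves the claim.

*Step 3: an expanding cycle.* Let $m=\lfloor(K/g-1)/2\rfloor$, which is at least 2 for large $K/g$, and let $\rho=\rho_{M-2}(m-1)$. Start with two blocks $G$ and $G'$ that have values $a\ne b$ and sizes $|G|\ge mg$ and $|G'|\ge(m+1)g$.

Split one unit off $G'$ as a third block. Let it receive $m-1$ units of $G$, using Claim $(M-3)$. By (A.6), it now has $m$ units and value $a+\rho(b-a)/m$. Merge it with the rest of $G$ by ordinary averaging. The merged block has value
$$a'=a+\frac{g}{|G|+g}\,\rho\,(b-a).$$
If $\operatorname{Re}\rho<0$, then
$$|b-a'|\ge\Big(1+\frac gK|\operatorname{Re}\rho|\Big)|b-a| .$$
The two blocks now satisfy the same size conditions with their roles exchanged. The cycle can be repeated indefinitely, so the diameter is unbounded.

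*Step 4: the angle of $\rho$.* Put $\nu_0(l)=l/(l+1)$ and $\nu_{j+1}(l)=\sum_{l'\le l}\nu_j(l')/l'$. Each $\nu_j$ is positive and increasing, and $\nu_j(l)\sim(\log l)^j/j!$ as $l\to\infty$. Fix $\alpha\in(\pi/2,\pi)$ and choose $\kappa$ so that
$$2s=\alpha\,(M-2)!\,L^{-(M-2)} .$$
Then $s\nu_j(m)=O(1/L)$ for $j\le M-3$, with constants depending on $M$.

We show by induction that, for $j\le M-2$ and uniformly in $l\le m$,
$$\rho_j(l)=\exp\big[2\mathrm is(-1)^j\nu_j(l)\{1+O(1/L)\}\big].\tag{A.7}$$
This is immediate for $j=0$. If it holds for some $j\le M-3$, then
$$\log\Big\{1-\frac{\rho_j(l)-1}{l}\Big\}=2\mathrm is(-1)^{j+1}\frac{\nu_j(l)}{l}\{1+O(1/L)\}.$$
Summing over $l$ gives (A.7) for $j+1$, because the weights $\nu_j(l)/l$ are positive.

Since $\log m\sim L$, (A.7) yields $\rho\to\exp\{(-1)^M\mathrm i\alpha\}$, which has negative real part. For large $K/g$, Step 3 and Theorem 1(b) give $\kappa^*-1\le2s/(1-s)$. Letting $\alpha\downarrow\pi/2$ completes the proof. ∎

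### Proof of Remark 1

Let $q=1$, fix $\kappa$, and put $\beta=1/(2K\kappa)$. Define
$$P(x)=\max_\pi\sum_{i=1}^K\beta^ix^{(\pi(i))},$$
where $\pi$ ranges over permutations. This function is convex and Lipschitz.

Let $d=x-\Pi x$. Order the clients by decreasing pooled value, keeping each block together and ordering it by decreasing $d^{(k)}$. This order attains $P(\Pi x)$ and gives a lower bound for $P(x)$.

On a block $G$, the identity $\sum_GV^{(k)}d^{(k)}=0$ shows that $\max_Gd^{(k)}\ge0$ and that the negative parts of the $d^{(k)}$ sum to at most $K\kappa\max_Gd^{(k)}$. Therefore
$$P(x)-P(\Pi x)\ge\tfrac12\beta^K\sum_G\max_{k\in G}d^{(k)}\ge\frac{\beta^K}{4K\kappa}\|d\|_1 .$$
So (A.1) holds for every $\kappa$, and Lemma 2 gives $\kappa^*=\infty$. ∎
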